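\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{prot}{Protocol}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cC{\mathcal{C}}
\newcommand\cH{\mathcal{H}}
\newcommand\vD{\mathsf{d}}
\newcommand\vN{\mathsf{n}}
\newcommand\vT{\mathsf{t}}
\newcommand\vF{\mathsf{f}}
\newcommand\vM{\mathsf{m}}
\newcommand\Fp{\mathbb{F}_p}
\newcommand\ba{\mathbf{a}}
\newcommand\bb{\mathbf{b}}
\newcommand\bv{\mathbf{v}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bW{\mathbf{W}}
\newcommand\Perr{P_{\mathrm{err}}}
\newcommand\Sserv{S_{\mathrm{serv}}}
\newcommand\Suser{S_{\mathrm{user}}^{(\vT)}}
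\newcommand\Cas[1]{C_{\mathrm{asymp},\vT}^{#1}}
\newcommand\Cex[1]{C_{\mathrm{exact},\vT}^{#1}}

\begin{document}

\title{A Short Proof of the Capacity of Symmetric Quantum Private
Information Retrieval with Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In symmetric $\vT$-private quantum private information retrieval (QPIR),
a user sends classical queries to $\vN$ entangled servers, each storing
the same $\vF\ge2$ files, and recovers one file from their quantum
answers. No $\vT$ servers may learn which file was requested, and the
user may not learn the other files. Song and Hayashi proved that the
capacity is $\min\{1,2(\vN-\vT)/\vN\}$ for $1\le\vT<\vN$. We give a short
proof of their theorem. The protocol is verified by one change of basis,
given by a Vandermonde matrix, without the stabilizer formalism. The
converse follows from a trace bound and one entropy inequality. Under
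the worst-case security measures of Song and Hayashi, the same proof
gives this capacity for every error bound below $1$, every finite bound
on the leakage of the other files, and every bound below $\log\vF$ on
the leakage of the request.
\end{abstract}

\section{Introduction}

\subsection{Private information retrieval with colluding servers}

A request to a database can reveal as much about a user as the data
requested. Private information retrieval (PIR) \cite{CGKS98} hides the
request by spreading it over $\vN$ servers that store the same $\vF$
files. A protocol is \emph{$\vT$-private} if no $\vT$ servers together
learn the index of the target file, and \emph{symmetric} if the user
learns nothing about the other files. The capacity is the best ratio of
file length to download length for long files. For classical servers
with shared randomness, the symmetric $\vT$-private capacity is
$(\vN-\vT)/\vN$ \cite{SJ19,WS17}.

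Song and Hayashi studied quantum PIR (QPIR) in which the servers share
entanglement and answer with quantum systems. After treating $\vT=1$
\cite{SH1} and $\vT=\vN-1$ for even $\vN$ \cite{SH2}, they proved in
\cite{SH} that the symmetric $\vT$-private capacity is
$\min\{1,2(\vN-\vT)/\vN\}$. Their protocol rests on the stabilizer
formalism and on a symplectic matrix built over a tower of $\vN+2\vT-2$
field extensions. Their converse consists of three arguments. Two use
R\'enyi relative entropies, and the third uses the relative entropy with
the Pinsker and Fannes inequalities.

Later work simplified and extended the protocol. The paper \cite{ASH22}
replaced the tower of fields by weakly self-dual generalized
Reed--Solomon (GRS) codes. The paper \cite{Nsum} packaged the stabilizer
formalism as the $N$-sum box. The papers \cite{LJ1,Nsum,ANVU} reached the
optimal rate by using this box with a dual pair of GRS codes, and
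\cite{LJ2} worked with syndrome measurements of
Calderbank--Shor--Steane (CSS) codes. The paper \cite{HS22} related QPIR
to secret sharing. All of these constructions rely on stabilizer codes.
As for the converse, the bounds of \cite{ASH22} for colluding servers
allow coded storage but concern restricted classes of protocols.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Tools used to derive the capacity}\label{tab:1}
\begin{tabular}{|p{4.5em}|p{11em}|p{9.5em}|}
\hline
Step & Earlier proofs & This paper\\
\hline
Quantum encoding
& Stabilizer formalism \cite{SH,ASH22}, $N$-sum box
  \cite{Nsum,LJ1,ANVU}, or CSS codes \cite{LJ2}
& A change of basis applied to a product state
  (Lemma~\ref{lemm:basis})\\
\hline
Linear algebra
& Tower of fields \cite{SH}, or GRS codes and their duals
  \cite{ASH22,Nsum,LJ1,ANVU,LJ2}
& Invertibility of Vandermonde matrices (Lemma~\ref{lemm:minors})\\
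\hline
Converse
& R\'enyi and relative entropies, Pinsker and Fannes inequalities
  \cite{SH}
& A trace bound and one relative entropy bound (Lemma~\ref{lemm:key})\\
\hline
\end{tabular}
\end{table}

\subsection{Contribution}

We prove the whole of \cite[Theorem~1]{SH}, including its strong
converse statements. Beyond elementary linear algebra and probability,
the proof takes only two textbook facts for granted: the data-processing
inequality and the operator monotonicity of the logarithm.
Table~\ref{tab:1} compares its tools with those of earlier proofs. A
single protocol covers all $1\le\vT<\vN$, whatever the parity of $\vN$.

The shorter converse is also stronger. For $\vT>\vN/2$, the theorem in
\cite{SH} requires the leakage of the index to vanish, and it also
requires either vanishing error or perfect secrecy. Under the same
worst-case measures, we allow simultaneously any error bound $\alpha<1$,
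any bound $\beta<\infty$ on the leakage of the other files, and any
bound $\gamma<\log\vF$ on the leakage of the index. To our knowledge,
this extension is new.

\subsection{Outline of proof and sources of ideas}

For the protocol, observe that a shift by $a$ and a phase shift by $b$
act on a qudit in three useful ways. A computational basis state records
only $a$, a Fourier basis state records only $b$, and the completely
mixed state records neither. We take a product of $\vN$ such states and
relabel the basis by a Vandermonde matrix. The user places the request
in the recorded coordinates and random noise in the others. The noise
masks any $\vT$ queries and has no effect on the downloaded state.

Encoding linear answers by shifts and phases, and using a completely
mixed factor for server secrecy, are ideas of \cite{SH}. The underlying
codes are Reed--Solomon codes and their duals, as in \cite{LJ1,Nsum},
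which are the closest constructions. The change of basis is the familiar
encoder of quantum polynomial and Reed--Solomon codes
\cite{AB97,CGL99,GGB99}. We therefore claim no new code. The
simplification is that, in this basis, no stabilizer, syndrome
measurement, or self-orthogonality condition has to be introduced.

For the converse, we follow \cite{SJ19,WS17,SH} in comparing the answers
of $\vT$ servers under two different requests, and \cite{SH} in viewing
these answers as entanglement that assists the other $\vN-\vT$ servers.
We make two changes. First, a single tuple of $\vT$ queries that is
consistent with two requests is enough, so no continuity estimate is
needed. Second, we prove a dense coding bound that tolerates both a
large error and an assisting system correlated with the message. Its
uncorrelated case is due, in a sharper form, to Nayak and Salzman
\cite{NS02}. Its proof uses the easy half of the variational formula for
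the measured relative entropy \cite{BFT17}. It is related to the Uhlmann
theorems for that quantity \cite{MSR25,FFF25}, which we do not need.

\subsection{Organization of paper}

Section~\ref{sec:basic} collects the quantum information that we use,
and Section~\ref{sec:model} states the model and the theorem.
Sections~\ref{sec:prelim} and~\ref{sec:protocol} prove achievability,
Section~\ref{sec:converse} proves the converse, and
Section~\ref{sec:conclusion} concludes. The Appendix, which the main
proof does not use, treats average security measures.

\subsubsection*{Terms and notations}
Logarithms are to base $2$, and $[n]\coloneqq\{1,\ldots,n\}$. For
$T\subset[\vN]$, we write $q_T\coloneqq(q_s)_{s\in T}$ and
$\cA_T\coloneqq\bigotimes_{s\in T}\cA_s$. The $s$-th row of a matrix $A$
over a finite field is $A_s$.

\section{Facts from Quantum Information Theory}\label{sec:basic}

All Hilbert spaces have finite dimension. The relative entropy of two
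states is $D(\rho\|\sigma)\coloneqq\Tr\rho(\log\rho-\log\sigma)$ if the
support of $\sigma$ contains that of $\rho$, and is $\infty$ otherwise.
The mutual information is
$I(\cA;\cB)\coloneqq D(\rho_{\cA\cB}\|\rho_{\cA}\otimes\rho_{\cB})$.
If $J$ is uniform on $[\vM]$ and $\cB$ is in the state $\sigma_w$ when
$J=w$, this reads
\begin{equation}
I(J;\cB)=\frac1\vM\sum_wD(\sigma_w\|\sigma),\qquad
\sigma\coloneqq\frac1\vM\sum_w\sigma_w.\label{eq:holevo}
\end{equation}
We quote two facts.
\begin{itemize}
\item \emph{Data processing} \cite{Lin75}:
$D(\kappa(\rho)\|\kappa(\sigma))\le D(\rho\|\sigma)$ for every
trace-preserving completely positive (TP-CP) map $\kappa$, such as a
measurement or a partial trace. In particular, discarding subsystems
cannot increase mutual information.
\item \emph{Operator monotonicity} \cite[Ch.~V]{Bha97}: if $0<G\le G'$,
then $\log G\le\log G'$.
\end{itemize}
The next two inequalities are also well known. We include their proofs.

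\begin{prop}\label{prop:basic}
\textup{(a)} If $Y\ge0$ acts on $\cB\otimes\cC$ and $c=\dim\cC$, then
$Y\le c\,(\Tr_{\cC}Y)\otimes I_{\cC}$.

\textup{(b)} For states $\rho,\sigma$ and a matrix $G>0$,
\[
\Tr\rho\log G\le D(\rho\|\sigma)+\log\Tr\sigma G.
\]
\end{prop}

\begin{IEEEproof}
(a) Write a vector as $v=\sum_{j=1}^cv_j\otimes e_j$, where $\{e_j\}$ is
an orthonormal basis of $\cC$. By the triangle and Cauchy--Schwarz
inequalities,
\[
\|Y^{1/2}v\|^2\le c\sum_j\|Y^{1/2}(v_j\otimes e_j)\|^2
\le c\sum_j\langle v_j|\Tr_{\cC}Y|v_j\rangle.
\]
(b) Assume $D(\rho\|\sigma)<\infty$. Measuring $\rho$ and $\sigma$ in an
eigenbasis of $G$, with eigenvalues $g_x$, gives distributions $P$ and
$P'$. By concavity of the logarithm,
\[
\Tr\rho\log G-D(P\|P')=\sum_{P_x>0}P_x\log\frac{g_xP'_x}{P_x}
\le\log\Tr\sigma G.
\]
Data processing gives $D(P\|P')\le D(\rho\|\sigma)$.
\end{IEEEproof}

\section{QPIR Model and Main Result}\label{sec:model}

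The definitions in this section are those of \cite[Section~III]{SH}.
Throughout, $\vN,\vF\ge2$ and $1\le\vT<\vN$ are fixed.

\subsection{Definition of a QPIR protocol}

The files $M=(M_1,\ldots,M_\vF)$ are independent and uniform on $[\vM]$,
and every server stores all of them. The servers share a state
$\rho_{\mathrm{prev}}$, possibly mixed, which is fixed in advance. The
user draws a uniform index $K\in[\vF]$ and generates from it random
queries $Q=(Q_1,\ldots,Q_\vN)$, where $Q_s$ lies in a finite set
$\mathcal{Q}_s$. The pair $(K,Q)$ is independent of $M$.

Server $s$ applies to its part of $\rho_{\mathrm{prev}}$ a TP-CP map
$\Lambda_s$ determined by $(Q_s,M)$, and returns the $\vD$-dimensional
output system $\cA_s$. The user thus holds $\cA\coloneqq\cA_{[\vN]}$ in
the state
\[
\rho(M,Q)\coloneqq
(\Lambda_1\otimes\cdots\otimes\Lambda_\vN)(\rho_{\mathrm{prev}}).
\]
The user measures it with a positive-operator valued measure (POVM)
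$\{Y_w\}_{w\in[\vM]}$ determined by $(K,Q)$ and outputs the result $W$.
The upload cost and the rate are
\[
U\coloneqq\prod_{s=1}^{\vN}|\mathcal{Q}_s|,\qquad
R\coloneqq\frac{\log\vM}{\vN\log\vD}.
\]

\subsection{Security measures}

Call $(k,q)$ \emph{possible} if $\Pr[K=k,Q=q]>0$, and let $M_k^c$ denote
the files other than $M_k$. The error probability, the server secrecy,
and the user $\vT$-secrecy are
\begin{align*}
\Perr&\coloneqq\max_{m,(k,q)}\Pr[W\ne m_k\mid M=m,K=k,Q=q],\\
\Sserv&\coloneqq\max_{(k,q)}I(M_k^c;\cA)_{\rho(M,q)},\\
\Suser&\coloneqq\max_{T\subset[\vN],\,|T|=\vT}I(K;Q_T),
\end{align*}
where $(k,q)$ ranges over the possible pairs. The subscript $\rho(M,q)$
means that $M$ is uniform and $\cA$ is in the state $\rho(m,q)$ when
$M=m$. This is the joint state conditioned on $K=k$ and $Q=q$.

\subsection{$\vT$-Private QPIR capacity}

Consider sequences of protocols along which $\vM\to\infty$ and
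$\limsup\,(\log U)/(\vN\log\vD)\le\theta$. The \emph{exact} capacity
$\Cex{\alpha,\beta,\gamma,\theta}$ is the supremum of $\liminf R$ over
such sequences in which every protocol satisfies
\begin{equation}
\Perr\le\alpha,\qquad\Sserv\le\beta,\qquad\Suser\le\gamma.
\label{eq:constraints}
\end{equation}
The \emph{asymptotic} capacity $\Cas{\alpha,\beta,\gamma,\theta}$ is
defined by imposing \eqref{eq:constraints} only on the upper limits of
the three measures. Hence
\begin{equation}
\Cex{0,0,0,0}\le\Cex{\alpha,\beta,\gamma,\theta}
\le\Cas{\alpha,\beta,\gamma,\theta}.\label{eq:order}
\end{equation}

\subsection{Main result}

\begin{theo}\label{theo:main}
Let $\vN,\vF\ge2$, $1\le\vT<\vN$, $\alpha\in[0,1)$, and
$\beta,\gamma,\theta\in[0,\infty)$. If $\gamma<\log\vF$, then
\[
\Cas{\alpha,\beta,\gamma,\theta}=\Cex{\alpha,\beta,\gamma,\theta}
=\min\Bigl\{1,\frac{2(\vN-\vT)}{\vN}\Bigr\}.
\]
If $\gamma\ge\log\vF$, then both capacities equal $1$.
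\end{theo}

Both cases give the value $1$ when $\vT\le\vN/2$, and $\gamma=0$ belongs
to the first case. Thus Theorem~\ref{theo:main} contains the theorem of
Song and Hayashi.

\begin{coro}[{\cite[Theorem~1]{SH}}]
For $\vN,\vF\ge2$, $\alpha\in[0,1)$, and
$\beta,\gamma,\theta\in[0,\infty)$,
\begin{align*}
\Cas{\alpha,\beta,\gamma,\theta}&=\Cex{\alpha,\beta,\gamma,\theta}=1
&&\text{if }1\le\vT\le\vN/2,\\
\Cas{0,\beta,0,\theta}&=\Cex{\alpha,0,0,\theta}=\frac{2(\vN-\vT)}{\vN}
&&\text{if }\vN/2<\vT<\vN.
\end{align*}
\end{coro}

By \eqref{eq:order}, it suffices to bound the exact capacity from below
(Section~\ref{sec:protocol}) and the asymptotic capacity from above
(Section~\ref{sec:converse}).

\section{Preliminaries for Protocol Construction}\label{sec:prelim}

Fix a prime $p>\vN$ and put
\[
u\coloneqq\min\{\vT,\vN-\vT\},\quad
r\coloneqq u+\vN-\vT=\min\{\vN,2(\vN-\vT)\}.
\]
A square Vandermonde matrix with distinct nodes is invertible, so we can
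define, over $\Fp$,
\[
V\coloneqq(s^{j-1})_{s,j\in[\vN]},\qquad V'\coloneqq(V^\top)^{-1}.
\]

\subsection{A product state and a change of basis}

Let $\cH$ have the orthonormal basis $\{|x\rangle\}_{x\in\Fp}$, and let
$\omega\coloneqq e^{2\pi i/p}$. The Fourier basis consists of the vectors
$|\tilde y\rangle\coloneqq p^{-1/2}\sum_x\omega^{yx}|x\rangle$. Define
$\mathsf{W}(a,b)|x\rangle\coloneqq\omega^{bx}|x+a\rangle$ for
$a,b\in\Fp$. Then
\begin{equation}
\mathsf{W}(a,b)|0\rangle=|a\rangle,\qquad
\mathsf{W}(a,b)|\tilde0\rangle=\omega^{-ab}|\tilde b\rangle.
\label{eq:single}
\end{equation}
On $\cH^{\otimes\vN}$ we use the unitaries
\[
\bW(\ba,\bb)\coloneqq\bigotimes_{s=1}^{\vN}\mathsf{W}(a_s,b_s),\qquad
\hat V|\bx\rangle\coloneqq|V\bx\rangle.
\]
For $\by\in\Fp^r$, define the product state
\[
\tau(\by)\coloneqq
\bigotimes_{j=1}^{u}|\tilde y_j\rangle\langle\tilde y_j|
\otimes\Bigl(\frac Ip\Bigr)^{\otimes(\vT-u)}
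\otimes\bigotimes_{j=u+1}^{r}|y_j\rangle\langle y_j|
\]
on $\cH^{\otimes\vN}$, and let
$\phi(\by)\coloneqq\hat V\tau(\by)\hat V^*$. One reads $\by$ from
$\phi(\by)$ with certainty by applying $\hat V^*$ and then measuring the
first $u$ systems in the Fourier basis and the last $\vN-\vT$ in the
computational basis.

\begin{lemm}\label{lemm:basis}
For $\ba,\bb\in\Fp^{\vN}$, the unitary $\bW(V\ba,V'\bb)$ transforms
$\phi(\mathbf0)$ into $\phi(b_1,\ldots,b_u,a_{\vT+1},\ldots,a_\vN)$.
\end{lemm}

\begin{IEEEproof}
Since $(V'\bb)^\top V\bx=\bb^\top\bx$, both $\bW(V\ba,V'\bb)\hat V$ and
$\hat V\bW(\ba,\bb)$ send $|\bx\rangle$ to
$\omega^{\bb^\top\bx}|V(\bx+\ba)\rangle$, so they are equal. By
\eqref{eq:single} and the unitary invariance of $I/p$, the unitary
$\bW(\ba,\bb)$ transforms $\tau(\mathbf0)$ into
$\tau(b_1,\ldots,b_u,a_{\vT+1},\ldots,a_\vN)$.
\end{IEEEproof}

\subsection{Two invertible submatrices}

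\begin{lemm}\label{lemm:minors}
Let $T\subset[\vN]$ and $|T|=\vT$. Restricted to the rows in $T$, the
first $\vT$ columns of $V$ form an invertible matrix, and so do the last
$\vT$ columns of $V'$.
\end{lemm}

\begin{IEEEproof}
The first matrix is a Vandermonde matrix. For the second, suppose that
$b_1=\cdots=b_{\vN-\vT}=0$ and that $\bz\coloneqq V'\bb$ vanishes on $T$.
The first $\vN-\vT$ equations of $V^\top\bz=\bb$ are
\[
\sum_{s\notin T}s^{j-1}z_s=0\qquad(j\in[\vN-\vT]).
\]
This is a square Vandermonde system. Hence $\bz=\mathbf0$, and so
$\bb=\mathbf0$.
\end{IEEEproof}

\section{Construction of the QPIR Protocol}\label{sec:protocol}

\subsection{Description of protocol}

\begin{prot}\label{prot:1}
Let $\ell\ge1$. The files are matrices
$m_1,\ldots,m_\vF\in\Fp^{r\times\ell}$, stacked into
$m\in\Fp^{r\vF\times\ell}$. Let $k$ be the target index, and let
$E^{(k)}\in\Fp^{r\times r\vF}$ be the matrix that selects the $k$-th
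block, so that $E^{(k)}m=m_k$.
\begin{enumerate}
\item \textbf{[Shared state]} The servers share one copy of
$\phi(\mathbf0)$ for each of the $\ell$ columns of $m$. Server $s$ holds
the $s$-th system of every copy.
\item \textbf{[Query]} The user chooses $A,B\in\Fp^{\vN\times r\vF}$ as
follows. The rows $B_1,\ldots,B_u,A_{\vT+1},\ldots,A_\vN$ are, in this
order, the $r$ rows of $E^{(k)}$. All other rows are independent and
uniform. Server $s$ receives $Q_s\coloneqq((VA)_s,(V'B)_s)$.
\item \textbf{[Download]} For each column $\bv$ of $m$, server $s$
applies $\mathsf{W}((VA)_s\bv,(V'B)_s\bv)$ to its system in the
corresponding copy and sends that system to the user.
\item \textbf{[Recovery]} The user reads a vector of $\Fp^r$ from each
copy as in Section~\ref{sec:prelim}, and outputs the matrix with these
columns.
\end{enumerate}
\end{prot}

\subsection{Analysis of Protocol~\ref{prot:1}}

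\subsubsection{Costs and rate}
We have $\vM=p^{r\ell}$, $\vD=p^\ell$, and $U=p^{2\vN r\vF}$. Thus
$R=r/\vN$, and $(\log U)/(\vN\log\vD)\to0$ as $\ell\to\infty$.

\subsubsection{Error probability and server secrecy}
On the copy for the column $\bv$, the servers jointly apply
$\bW(VA\bv,V'B\bv)$. By Lemma~\ref{lemm:basis} with $\ba=A\bv$ and
$\bb=B\bv$, the result is $\phi(E^{(k)}\bv)$, and $E^{(k)}\bv$ is the
corresponding column of $m_k$. So the user outputs $m_k$, and the
downloaded state depends on nothing but $m_k$. Since the files are
independent, $\Perr=\Sserv=0$.

\subsubsection{User secrecy}
Fix $k$ and a set $T$ of $\vT$ servers. Because $u\le\vN-\vT$, the first
$\vT$ rows of $A$ and the last $\vT$ rows of $B$ are all among the random
rows. For any values of the remaining rows, Lemma~\ref{lemm:minors}
shows that the map from these $2\vT$ rows to $Q_T$ is a bijection. Hence
$Q_T$ is uniform for every $k$, and $\Suser=0$.

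This proves $\Cex{0,0,0,0}\ge r/\vN=\min\{1,2(\vN-\vT)/\vN\}$.

\subsection{The case $\gamma\ge\log\vF$}

Here the constraint on $\Suser$ is void. The user sends $k$ to every
server. Each file is an element of $[\vD]^\vN$, and server $s$ returns
the $s$-th component of $m_k$ as a basis state. Then $R=1$,
$\Perr=\Sserv=0$, and $U=\vF^\vN$. Letting $\vD\to\infty$ completes the
lower bounds of Theorem~\ref{theo:main}.

\section{Converse Bounds}\label{sec:converse}

\subsection{Proof of the upper bounds}

The upper bounds follow from two inequalities for a single protocol.

\begin{lemm}\label{lemm:oneshot}
Every QPIR protocol satisfies
\begin{equation}
(1-\Perr)\,\vM\le\vD^\vN.\label{eq:conv1}
\end{equation}
If $\Suser<\log\vF$, it also satisfies
\begin{equation}
(1-\Perr)\log\Bigl(1+\frac{\vM}{\vD^{2(\vN-\vT)}}\Bigr)\le\Sserv+1.
\label{eq:conv2}
\end{equation}
\end{lemm}

Take a sequence of protocols as in the definition of
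$\Cas{\alpha,\beta,\gamma,\theta}$, and fix $0<\epsilon<1-\alpha$.
Eventually $1-\Perr\ge\epsilon$ and $\Sserv\le\beta+1$. Then
\eqref{eq:conv1} gives
\[
\log\vM\le\vN\log\vD+\log(1/\epsilon).
\]
As $\vM\to\infty$, this forces $\vD\to\infty$ and $\limsup R\le1$. If
$\gamma<\log\vF$, then eventually $\Suser<\log\vF$, and \eqref{eq:conv2}
gives
\[
\log\vM\le2(\vN-\vT)\log\vD+(\beta+2)/\epsilon.
\]
Hence $\limsup R\le2(\vN-\vT)/\vN$. To finish the proof of
Theorem~\ref{theo:main}, it remains to prove Lemma~\ref{lemm:oneshot}.

\subsection{Proof of Lemma~\ref{lemm:oneshot}}

We first prove the dense coding bound described in the introduction.

\begin{lemm}\label{lemm:key}
Let $J$ be uniform on $[\vM]$, let $\cB\otimes\cC$ be in the state
$\rho_w$ when $J=w$, and let $c=\dim\cC$. For every POVM
$\{Y_w\}_{w\in[\vM]}$, the success probability
$P\coloneqq\frac1\vM\sum_w\Tr\rho_wY_w$ satisfies
\[
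P\log\Bigl(1+\frac{\vM}{c^2}\Bigr)\le I(J;\cB)+1.
\]
\end{lemm}

\begin{IEEEproof}
Put $\lambda\coloneqq\vM/c^2$ and
$G_w\coloneqq I_{\cB}+\lambda c\Tr_{\cC}Y_w$. Since
$\sum_w\Tr_{\cC}Y_w=cI_{\cB}$, the average of the $G_w$ is $2I_{\cB}$.
Moreover,
\begin{equation}
\log(1+\lambda)\,Y_w\le\log(I+\lambda Y_w)\le(\log G_w)\otimes I_{\cC}.
\label{eq:operator}
\end{equation}
The first inequality is $y\log(1+\lambda)\le\log(1+\lambda y)$, which
holds by concavity for each eigenvalue $y\in[0,1]$ of $Y_w$. The second
follows from Proposition~\ref{prop:basic}(a) and operator monotonicity.
Let $\sigma_w\coloneqq\Tr_{\cC}\rho_w$, and let $\sigma$ be the average
of the $\sigma_w$. By \eqref{eq:operator} and
Proposition~\ref{prop:basic}(b),
\begin{align*}
P\log(1+\lambda)&\le\frac1\vM\sum_w\Tr\sigma_w\log G_w\\
&\le\frac1\vM\sum_w\bigl(D(\sigma_w\|\sigma)+\log\Tr\sigma G_w\bigr)\\
&\le I(J;\cB)+\log\Tr(2\sigma).
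\end{align*}
The last step uses \eqref{eq:holevo} and the concavity of the logarithm.
Finally, $\log\Tr(2\sigma)=1$.
\end{IEEEproof}

The proof of Lemma~\ref{lemm:oneshot} now takes three steps.

\noindent\textbf{Step 1}:\quad
For a possible pair $(k,q)$, let $\{Y_w\}$ be the user's POVM, and let
$\rho_w$ be the average of $\rho(m,q)$ over all $m$ with $m_k=w$. Put
$P(k,q)\coloneqq\frac1\vM\sum_w\Tr\rho_wY_w$. Since $\rho_w\le I$, we
have the standard bound (cf.\ \cite{Nay99})
\begin{equation}
1-\Perr\le P(k,q)\le\frac1\vM\sum_w\Tr Y_w=\frac{\vD^\vN}{\vM},
\label{eq:trace}
\end{equation}
which proves \eqref{eq:conv1}.

\noindent\textbf{Step 2}:\quad
Let $T$ be a set of $\vT$ servers. Suppose that $(k,q)$ and $(k',q')$ are
possible pairs with
\begin{equation}
k\ne k',\qquad q_T=q'_T.\label{eq:collision}
\end{equation}
The servers outside $T$ apply trace-preserving maps, so for every $m$
the states $\rho(m,q)$ and $\rho(m,q')$ have the same reduced state on
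$\cA_T$. As $M_k$ is part of $M_{k'}^c$, data processing gives
\begin{align*}
I(M_k;\cA_T)_{\rho(M,q)}&=I(M_k;\cA_T)_{\rho(M,q')}\\
&\le I(M_{k'}^c;\cA)_{\rho(M,q')}.
\end{align*}
Apply Lemma~\ref{lemm:key} to the states and the POVM of Step~1, with
$J=M_k$, $\cB=\cA_T$, and $\cC=\cA_{[\vN]\setminus T}$. We obtain
\begin{equation}
P(k,q)\log\Bigl(1+\frac{\vM}{\vD^{2(\vN-\vT)}}\Bigr)
\le I(M_{k'}^c;\cA)_{\rho(M,q')}+1.\label{eq:pair}
\end{equation}

\noindent\textbf{Step 3}:\quad
If no possible pairs satisfied \eqref{eq:collision}, then $K$ would be a
function of $Q_T$, and $I(K;Q_T)$ would equal $\log\vF$. Such pairs
therefore exist when $\Suser<\log\vF$. For them, $P(k,q)\ge1-\Perr$, and
the right-hand side of \eqref{eq:pair} is at most $\Sserv+1$. This proves
\eqref{eq:conv2}, and with it Theorem~\ref{theo:main}.
\hfill$\blacksquare$

\begin{remark}
Some constraint on $\Sserv$ is necessary. Without one, the user can
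download all files at rate $1/\vF$, which exceeds $2(\vN-\vT)/\vN$ when,
for example, $\vT=\vN-1$ and $\vN>2\vF$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have rederived the symmetric $\vT$-private QPIR capacity of Song and
Hayashi from a Vandermonde change of basis, a trace bound, and one
entropy inequality. For the worst-case security measures, the argument
determines the exact and asymptotic capacities for all $\alpha<1$ and
all finite $\beta,\gamma,\theta$. Like \cite{SH}, it concerns one-round
protocols with replicated files, prior entanglement, and parties that
follow the protocol. It does not determine the capacity for $\vT>\vN/2$
when server secrecy is dropped altogether.

\appendix[Average Security Measures]

The paper \cite[Appendix~A]{SH} also considers the average measures
\begin{gather*}
\tilde P_{\mathrm{err}}\coloneqq\Pr[W\ne M_K],\qquad
\tilde S_{\mathrm{serv}}\coloneqq I(M_K^c;\cA|KQ),\\
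\tilde S_{\mathrm{user}}\coloneqq
\binom{\vN}{\vT}^{-1}\sum_{|T|=\vT}I(K;Q_T).
\end{gather*}
Let $\alpha<1$ and $\beta,\gamma,\theta<\infty$, and assume that
$\vT\le\vN/2$ or $\gamma=0$. This includes the cases treated there. We
show that both capacities for these measures equal
$\min\{1,2(\vN-\vT)/\vN\}$.

All three measures vanish for Protocol~\ref{prot:1}, which gives the
lower bound. Averaging the inequality $P(k,q)\le\vD^\vN/\vM$ of
\eqref{eq:trace} gives $(1-\tilde P_{\mathrm{err}})\vM\le\vD^\vN$, and
hence the upper bound $1$.

For the other upper bound, choose $T$ with
$I(K;Q_T)\le\tilde S_{\mathrm{user}}$, and let $K'$ be the cyclic
successor of $K$ in $[\vF]$. Let $\mu_k$ be the distribution of $Q_T$
given $K=k$, and let $\mu$ be the average of the $\mu_k$. Given $K$, draw
queries $Q$ for $K$ and $Q'$ for $K'$ so that $Q_T$ and $Q'_T$ are
maximally coupled. By the triangle inequality, Pinsker's inequality
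$\|\mu_k-\mu\|_1^2\le2D(\mu_k\|\mu)$, and concavity of the square root,
\begin{align*}
\delta\coloneqq\Pr[Q_T\ne Q'_T]
&=\tfrac12\,\mathbb{E}\|\mu_K-\mu_{K'}\|_1\\
&\le\mathbb{E}\|\mu_K-\mu\|_1\le(2\tilde S_{\mathrm{user}})^{1/2}.
\end{align*}
The pair $(K',Q')$ has the same distribution as $(K,Q)$, and
\eqref{eq:pair} applies whenever $Q_T=Q'_T$. Taking expectations yields
\[
(1-\tilde P_{\mathrm{err}}-\delta)
\log\Bigl(1+\frac{\vM}{\vD^{2(\vN-\vT)}}\Bigr)
\le\tilde S_{\mathrm{serv}}+1.
\]
If $\gamma=0$, then $\delta\to0$ along the sequence of protocols, and
the bound $2(\vN-\vT)/\vN$ follows as in Section~\ref{sec:converse}.

\begin{thebibliography}{99}

\bibitem{CGKS98}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private
information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981,
1998.

\bibitem{SJ19}
H.~Sun and S.~A. Jafar, ``The capacity of symmetric private information
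retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1,
pp.~322--329, 2019.

\bibitem{WS17}
Q.~Wang and M.~Skoglund, ``Secure symmetric private information
retrieval from colluding databases with adversaries,'' arXiv:1707.02152,
2017.

\bibitem{SH1}
S.~Song and M.~Hayashi, ``Capacity of quantum private information
retrieval with multiple servers,'' \emph{IEEE Trans. Inf. Theory},
vol.~67, no.~1, pp.~452--463, 2021.

\bibitem{SH2}
S.~Song and M.~Hayashi, ``Capacity of quantum symmetric private
information retrieval with collusion of all but one of servers,''
\emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, pp.~380--390, 2021.

\bibitem{SH}
S.~Song and M.~Hayashi, ``Capacity of quantum private information
retrieval with colluding servers,'' \emph{IEEE Trans. Inf. Theory},
vol.~67, no.~8, pp.~5491--5508, 2021, arXiv:2001.04436.

\bibitem{ASH22}
M.~Allaix, S.~Song, L.~Holzbaur, T.~Pllaha, M.~Hayashi, and C.~Hollanti,
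``On the capacity of quantum private information retrieval from
MDS-coded and colluding servers,'' \emph{IEEE J. Sel. Areas Commun.},
vol.~40, no.~3, pp.~885--898, 2022.

\bibitem{Nsum}
M.~Allaix, Y.~Lu, Y.~Yao, T.~Pllaha, C.~Hollanti, and S.~Jafar,
``$N$-sum box: An abstraction for linear computation over many-to-one
quantum networks,'' arXiv:2304.07561, 2023.

\bibitem{LJ1}
Y.~Lu and S.~A. Jafar, ``Quantum cross subspace alignment codes via the
$N$-sum box abstraction,'' arXiv:2304.14676, 2023.

\bibitem{ANVU}
A.~Aytekin, M.~Nomeir, S.~Vithana, and S.~Ulukus, ``Quantum symmetric
private information retrieval with secure storage and eavesdroppers,''
arXiv:2308.10883, 2023.

\bibitem{LJ2}
Y.~Lu and S.~A. Jafar, ``Quantum $X$-secure $T$-private information
retrieval from MDS coded storage with unresponsive and Byzantine
servers,'' arXiv:2311.07829, 2023.

\bibitem{HS22}
M.~Hayashi and S.~Song, ``Unified approach to secret sharing and
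symmetric private information retrieval with colluding servers in
quantum systems,'' arXiv:2205.14622, 2022.

\bibitem{AB97}
D.~Aharonov and M.~Ben-Or, ``Fault-tolerant quantum computation with
constant error,'' in \emph{Proc. 29th ACM STOC}, 1997, pp.~176--188.

\bibitem{CGL99}
R.~Cleve, D.~Gottesman, and H.-K. Lo, ``How to share a quantum secret,''
\emph{Phys. Rev. Lett.}, vol.~83, pp.~648--651, 1999.

\bibitem{GGB99}
M.~Grassl, W.~Geiselmann, and T.~Beth, ``Quantum Reed--Solomon codes,''
arXiv:quant-ph/9910059, 1999.

\bibitem{NS02}
A.~Nayak and J.~Salzman, ``On communication over an
entanglement-assisted quantum channel,'' arXiv:quant-ph/0206122, 2002.

\bibitem{BFT17}
M.~Berta, O.~Fawzi, and M.~Tomamichel, ``On variational expressions for
quantum relative entropies,'' arXiv:1512.02615, 2015.

\bibitem{MSR25}
G.~Mazzola, D.~Sutter, and R.~Renner, ``Uhlmann's theorem for relative
entropies,'' arXiv:2502.01749, 2025.

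\bibitem{FFF25}
K.~Fang, H.~Fawzi, and O.~Fawzi, ``Uhlmann's theorem for measured
divergences,'' arXiv:2502.07745, 2025.

\bibitem{Lin75}
G.~Lindblad, ``Completely positive maps and entropy inequalities,''
\emph{Commun. Math. Phys.}, vol.~40, pp.~147--151, 1975.

\bibitem{Bha97}
R.~Bhatia, \emph{Matrix Analysis}. New York: Springer, 1997.

\bibitem{Nay99}
A.~Nayak, ``Optimal lower bounds for quantum automata and random access
codes,'' in \emph{Proc. 40th IEEE FOCS}, 1999, pp.~369--376.

\end{thebibliography}

\end{document}
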